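# Output Feedback Stabilization of MIMO Systems with Uncertain Input Gain: A Capacity Theorem for Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust output feedback designs for multi-input multi-output (MIMO) nonlinear systems usually require the input gain matrix to be close to a nominal one. We ask how much of this requirement is unavoidable if the guarantees must not deteriorate with the number $m$ of inputs. We consider bounded, boundedly invertible classes of relative gains that contain the identity and are closed under direct sums and orthogonal similarity. Each class has a capacity $\mathcal C$, given by the Green function of its spectrum. For uniformly bounded families of minimum-phase nonlinear plants, semi-global recovery of the nominal response, with an input bound and a noise margin independent of $m$, can be guaranteed if and only if $\mathcal C>0$. For fleets of identical units coupled through the gain and actuated with period $\tau$, we obtain the threshold $\tau h=\mathcal C$, where $h$ is the largest sum of unstable poles per input direction. It is exact under standard nondegeneracy conditions when each unstable pole has a single real input direction. Below it, a decentralized linear periodic controller gives local exponential stability uniformly in $m$. Above it, the overshoot of every deterministic controller is unbounded in $m$. For linear units and regular classes, including the usual norm ball, the tolerable drift rate of the gain is then of exact order $1/m$.

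## I. Introduction

A state feedback law designed for a nominal model has to be implemented from measured outputs, on a plant that differs from the model. For minimum-phase nonlinear systems, extended high-gain observers and disturbance observers handle both difficulties at once. They recover the nominal response on any prescribed compact set [2], [3].

With several inputs, these designs need prior knowledge of the gain matrix $G$. It lies in a sector in [3] and near a known constant matrix in [4]. Ha and Back [1] admit a state-dependent nominal gain $\bar G$ and assume $\|I-G\bar G^{-1}\|\le\mu<1$. Recent work finds exact PID gain regions when the symmetric part of the gain is positive definite [5]. Adaptive control suggests that such assumptions might be dispensable, since a minimum-phase linear plant can be stabilized knowing only that its gain is invertible [6], [7].

The design in [1] has a notable feature, however. Its filter coefficients are chosen channel by channel from $\mu$, whatever the number $m$ of inputs. This leads to the question studied here. What must be known about the gain, and how often must the input be updated, if the guarantees are to be independent of $m$?

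Several lines of work are close to this question. Optimal scalar gain margins of linear time-invariant controllers follow from conformal mapping [8]. For a single-input sampled plant, the largest sector compatible with quadratic stabilization is the reciprocal of the product of the moduli of the unstable poles [9], [10]; see [11] for several inputs with resource allocation. These bounds do not apply to a controller that learns a constant gain. The data-rate theorem [12] does apply to all controllers, and we borrow its pairing of time sharing with a volume argument. A capacity for scalar gains drawn independently at each step appears in [13].

Chen and Hazan [14] showed that controlling an unknown linear system can cost exponentially much in its dimension. Lower bounds for solving linear equations from matrix-vector products go back to [15], whose resisting-oracle method we use; see [16] for recent results. The role of the Green function in polynomial iterations is classical [17]. To our knowledge, these works do not give a stabilization threshold for an uncertain gain matrix that holds against adaptive controllers.

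This paper makes three contributions, for the gain classes of Assumption 1 and for deterministic controllers. Firstly, we give a sampled disturbance observer that recovers the nominal response of minimum-phase nonlinear plants with common bounds, uniformly in $m$, whenever the capacity $\mathcal C$ is positive. If $\mathcal C=0$, no controller has such a guarantee. Secondly, for fleets of identical nondegenerate units, we show that the critical update period for local stabilization with bounded overshoot is $\mathcal C/h$. The formula is exact when each unstable pole has a single real input direction, and is an upper bound otherwise. Finally, for linear units and regular classes, we show that beyond this period a gain drifting at a rate of order $1/m$ destabilizes every controller, and that this order is sharp.

Section II formulates the problems. Section III presents the controller, the theorems and their proofs. Section IV gives examples, and Section V concludes.

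**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $[x;y]$ for stacking, $\oplus$ for the direct sum, $\otimes$ for the Kronecker product, and $e_i$ for standard basis vectors. The map $\mathrm{sat}_M$ is the projection onto the ball of radius $M$. For $\lambda\in\mathbb C$, $\Lambda(\lambda)$ is the real $2\times2$ matrix of multiplication by $\lambda$. The letter $c$ denotes positive constants independent of $m$, which may change from line to line.

## II. Problem Formulation

We consider plants with $m$ inputs and $m$ outputs in the normal form
$$\dot z=F_0(z,x),\qquad \dot x=Ax+B\big(F(z,x,t)+G(z,x,t)u\big),\qquad y=Cx. \tag{1}$$
Here $(A,B,C)$ consists of $m$ chains of integrators of lengths $\nu_1,\dots,\nu_m$, so $a:=F+Gu$ collects the derivatives $y_i^{(\nu_i)}$. The functions $F$ and $G$ are unknown. Known functions $F_0,\bar F,\bar G,U_r$ define $\bar a=\bar F+\bar GU_r$ and the nominal closed-loop system
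$$\dot{\bar z}=F_0(\bar z,\bar x),\qquad \dot{\bar x}=A\bar x+B\bar a(\bar z,\bar x). \tag{2}$$

A *controller* is any deterministic causal map from the measured signal to a measurable input. It may be nonlinear, adaptive, time-varying or infinite-dimensional, and it may depend on $m$.

**Assumption 1.** The class $\mathcal D$ of real square matrices contains the scalar $1$ and is closed under direct sums and orthogonal similarity. There is $\kappa$ such that $\|D\|,\|D^{-1}\|\le\kappa$ for all $D\in\mathcal D$. ◇

Let $\mathcal D_m$ be the set of $m\times m$ members. The condition of [1] corresponds to the class $\{D:\|I-D\|\le\mu\}$. Define the *spectrum* and the *capacity* of $\mathcal D$ by
$$\Omega=\Big\{\lambda\in\mathbb C:\inf_{D\in\mathcal D}\sigma_{\min}(\lambda I-D)=0\Big\},\qquad \mathcal C=\sup_p\frac{-\log\|p\|_\Omega}{\deg p}\in[0,\infty].$$
Here $\|p\|_\Omega=\max_\Omega|p|$, and $p$ ranges over nonconstant real polynomials with $p(0)=1$. The set $\Omega$ is compact, symmetric about the real axis, and excludes $0$. If $\mathcal C<\infty$, the definition gives
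$$\|p\|_\Omega\ge e^{-k\mathcal C}|p(0)|\quad\text{for all real }p\text{ with }\deg p\le k. \tag{3}$$

By Runge's theorem and the maximum principle, $\mathcal C>0$ exactly when $0$ lies in the unbounded component of $\mathbb C\setminus\Omega$. For nonpolar $\Omega$, $\mathcal C$ is then the value at $0$ of the Green function with pole at infinity [18, Theorem 5.5.7]. Real polynomials suffice in these statements, because $p(\lambda)$ can be replaced by $p(\lambda)\overline{p(\bar\lambda)}$.

We call $\mathcal D$ *regular* if $\Lambda(\lambda)\in\mathcal D$ for all $\lambda\in\Omega$, and the points of $\Omega$ can be joined to $1$ by paths in $\Omega$ of uniformly bounded length.

The first problem concerns families of plants of arbitrary dimensions.

**Assumption 2.** The following hold, with bounds common to all members of the family.

1. The relative degrees satisfy $\nu_i\le\bar\nu$.
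2. The $z$-subsystem satisfies $\|z(t)\|\le\beta_z(\|z(0)\|,t)+\gamma_z(\sup_{s\le t}\|x(s)\|)$, with $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$.
3. Solutions of (2) satisfy $\|[\bar z;\bar x](t)\|\le\beta(\|[\bar z;\bar x](0)\|,t)$, with $\beta\in\mathcal{KL}$.
4. For each $R$, one constant bounds the norms and Lipschitz constants, in all arguments, of $F_0,F,G,\bar a,\bar G^{-1}$ on $\|z\|,\|x\|\le R$, $t\ge0$.
5. $G(z,x,t)\bar G^{-1}(\bar z,x)\in\mathcal D$ for all $z,\bar z,x,t$. ◇

The last item includes $\bar z\ne z$, which is also how the gain bound is used in [1, Lemma 3].

A family is *uniformly recoverable* if, for all $r,\epsilon>0$, there are $M,\delta>0$ and controllers, depending only on the known data, with the following property. For every member, all $\|z(0)\|,\|x(0)\|\le r$, and every output measurement error bounded by $\delta$, the plant state is bounded and
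$$\|u(t)\|\le M,\qquad \|x(t)-\bar x(t)\|\le\epsilon\qquad\forall t\ge0. \tag{4}$$
Here (2) starts at $[0;x(0)]$.

The second problem is quantitative. A *unit* is a time-invariant plant (1) with $m_1$ inputs, known $C^2$ functions $F_0,F$ vanishing at the origin, and a known invertible $C^2$ gain $\bar G$. A *fleet* consists of $N$ copies of the unit, so $m=Nm_1$. Its actuators deliver $D(t)u$ when $u$ is commanded. The unknown matrix $D(t)\in\mathcal D_m$ may couple all units, and its *drift rate* is its Lipschitz constant in $t$. The command is held constant on the *steps* $[k\tau,(k+1)\tau)$, while measurements may be taken at any time.

Let $(\mathsf A,\mathsf B,\mathsf C)$ be the linearization of the unit. The state $\xi$ of the fleet obeys
$$\dot\xi=(\mathsf A\otimes I_N)\xi+(\mathsf B\otimes I_N)D(t)u+\Delta,\qquad y=(\mathsf C\otimes I_N)\xi, \tag{5}$$
where $\|\Delta\|\le c\|\xi\|(\|\xi\|+\|u\|)$ for $\|\xi\|\le1$. For a linear unit, $\Delta=0$.

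**Assumption 3.** The triple $(\mathsf A,\mathsf B,\mathsf C)$ is stabilizable and detectable, and has no invariant zero at $s=0$. The map $s\mapsto e^{\tau s}$ is injective on the poles with $\operatorname{Re}s\ge0$. ◇

The unit need not be minimum phase. Its *entropy per input* is
$$h=\max_W\frac{\operatorname{tr}\mathsf A_W}{\operatorname{rank}W\mathsf B}. \tag{6}$$
The maximum is over real $W$ of full row rank such that $W\mathsf A=\mathsf A_WW$ with $-\mathsf A_W$ Hurwitz. We put $h=0$ if there is no such $W$.

The unit has *single input directions* if $\operatorname{rank}\Pi_s\mathsf B=1$ for each pole with $\operatorname{Re}s>0$, where $\Pi_s$ is the spectral projector of $\{s,\bar s\}$. This holds for every single-input unit, and for every unit whose poles in the open right half plane are real and simple. Put $\bar h=h$ if the unit has single input directions. Otherwise let $\bar h$ be the sum of the poles in the open right half plane, counted with multiplicity.

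## III. Main Result

We first describe the controller and state the theorems. The stability analysis and the converse results follow.

### A. Proposed Controller

Suppose $\mathcal C>0$. By Lemma 1 below, there are $\mu<1$ and a real polynomial
$$p(\lambda)=1-\sum_{j=0}^{\ell-1}q_j\lambda^{j+1}\quad\text{with}\quad\|p(D)\|\le\mu\quad\forall D\in\mathcal D.$$

On each step, interpolate the measured $y_i$ at $\nu_i+1$ equally spaced instants. The derivatives of the interpolants at the end of the step give estimates $\hat x$ and $\hat a$ of $x$ and $a$.

On the first step set $u=0$ and $\bar z=0$. Cycle $k\ge0$ starts at $t_k=(1+k\ell)\tau$ and consists of steps $j=0,\dots,\ell-1$. Let $\hat x_k=\mathrm{sat}_R(\hat x(t_k))$, and let $\hat a_{k,j}$ be the estimate obtained in step $j$. With $v_0=0$ and $w_{k,-1}=0$, the controller is
$$\begin{aligned}
\dot{\bar z}&=F_0(\bar z,\hat x_k),\\
u&=\mathrm{sat}_M\big(\bar G^{-1}(\bar z(t_k),\hat x_k)(v_k+w_{k,j-1})\big)\quad\text{in step }j,\\
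w_{k,0}&=\bar a(\bar z(t_k),\hat x_k)-\hat a_{k,0},\qquad w_{k,j}=\hat a_{k,j}-\hat a_{k,0}\quad(j\ge1),\\
v_{k+1}&=v_k+\textstyle\sum_{j=0}^{\ell-1}q_jw_{k,j}.
\end{aligned}\tag{7}$$

To choose the saturation levels, put $R=\beta(r,0)+r$ and $R_z=\beta_z(r,0)+\gamma_z(R)$. Let $L$ be the constant of Assumption 2 for the radius $\max\{R,R_z\}$, and take
$$M=L\big(\kappa(4L+1)+\kappa^\ell(2L+1)+1\big).$$

**Remark 1.** For the class of [1] one may take $p=1-\lambda$, and (7) is then a disturbance observer of time-delay type [19]. In general, each measured response is used as the next perturbation, so that the plant itself evaluates a polynomial approximation of its inverse gain. Unlike the controller of [1], (7) uses a clock and prescribed initial states. ◇

**Theorem 1.** Let Assumption 1 hold. Every family satisfying Assumption 2 is uniformly recoverable if and only if $\mathcal C>0$. More precisely:

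(a) If $\mathcal C>0$, then for all $r,\epsilon>0$ there is $\tau^*>0$, common to the family, such that (7) achieves (4) for $0<\tau<\tau^*$ with $\delta=\tau^{\bar\nu+1}$.

(b) If $\mathcal C=0$, then for all $r,M,\delta>0$ and all sufficiently large $m$, every controller with $\|u\|\le M$ fails on $\dot x=x+Du$, $y=x$. That is, $x$ diverges for some constant $D\in\mathcal D_m$, some $\|x(0)\|\le r$, and some measurement error bounded by $\delta$. The input need not be piecewise constant.

For a fleet, let $\Gamma_N$ be the infimum of all $\Gamma$ for which some controller with exact state measurement, and some $r>0$, guarantee
$$\sup_{t\ge0}\|\xi(t)\|\le\Gamma\|\xi(0)\|$$
for all constant $D\in\mathcal D_m$ and all $\|\xi(0)\|\le r$.

**Theorem 2.** Let Assumptions 1 and 3 hold.

(a) If $\tau\bar h<\mathcal C$, there are $\rho_0,r_0,c,\gamma>0$ and a linear periodic output feedback controller for one unit with the following property. For every $N$, its $N$ synchronized, uncoupled copies give $\|\xi(t)\|\le ce^{-\gamma t}\|\xi(0)\|$ whenever $\|\xi(0)\|\le r_0$ and the drift rate is at most $\rho_0$.

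(b) If $\tau h>\mathcal C$, then $\Gamma_N\to\infty$. If in addition $\mathcal D$ is regular, then $\Gamma_N\ge e^{cN}$ for all large $N$.

In particular, for a unit with single input directions and $h>0$, the critical update period is $\mathcal C/h$.

**Theorem 3.** Let Assumptions 1 and 3 hold, let the unit be linear, let $\mathcal D$ be regular, and let $\tau h>\mathcal C$. There are $c_1,c_2>0$ such that the following hold for all large $N$.

(a) Some controller with exact continuous output measurement drives $\xi$ to zero from every initial state, for every gain with drift rate at most $c_1/N$.

(b) For every controller, even with exact state measurement, there are an initial state and a gain with drift rate at most $c_2/N$ for which $\xi$ is unbounded.

### B. Stability Analysis of the Closed-Loop System

**Lemma 1.** Let $0<\mathcal C'<\mathcal C$. There are $c>0$ and real polynomials $p_k$, with $p_k(0)=1$ and $\deg p_k\le k$, such that $\|p_k(D)\|\le ce^{-\mathcal C'k}$ for all $D\in\mathcal D$ and $k\ge1$. ◇

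*Proof.* Choose $p$ of degree $l$ with $p(0)=1$ and $\|p\|_\Omega<\varsigma:=e^{-\mathcal C'l}$. The compact set $\{|p|=\varsigma\}$ is disjoint from $\Omega$. Hence the continuous function $\inf_D\sigma_{\min}(\lambda I-D)$ has a positive lower bound on it.

For $|\omega|=\varsigma$, all roots of $\omega-p(\lambda)$ lie in this set. Factoring shows that $(\omega I-p(D))^{-1}$ is bounded uniformly in $\omega$ and $D$. The eigenvalues of $D$ lie in $\Omega$, so Cauchy's formula on $|\omega|=\varsigma$ gives $\|p(D)^j\|\le c\varsigma^j$. Take $p_k=p^{\lfloor k/l\rfloor}$. ∎

*Proof of Theorem 1(a).* Put $\chi=[\bar z;x]$, where $\bar z$ is the controller state. We work on the maximal interval on which $\|\chi\|\le R$, so that $\|z\|\le R_z$. All constants in $O(\cdot)$ are common to the family, and $\tau\le1$.

Since $\|u\|\le M$, the derivatives of $z,\bar z,x$ are $O(1)$. Thus $a$ has Lipschitz constant $O(1)$ within each step. Collect the outputs of equal relative degree $\nu_i$ into a vector; there are at most $\bar\nu$ such vectors. On a step, the measurement of each one differs from the degree-$\nu_i$ Taylor polynomial of the true signal by $O(\tau^{\nu_i+1})$. Interpolation reproduces this polynomial, and its $j$th derivative amplifies sample errors by $O(\tau^{-j})$. The errors in $\hat x_k$ and $\hat a_{k,j}$ are therefore $O(\tau)$.

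Let $F_k$ and $D_k\in\mathcal D$ be the values of $F$ and $G(z,x,t)\bar G^{-1}(\bar z,x)$ at $t_k$. Suppose that a vector $v$ with $\|v\|\le M/L$ takes the place of $v_k+w_{k,j-1}$ in (7). Then the input saturation is inactive, and during that step both $a$ and $\hat a_{k,j}$ equal
$$F_k+D_kv+O(\tau). \tag{8}$$

Define $\psi_k=\bar a(\chi(t_k))-F_k-D_kv_k$, so that $\|\psi_0\|\le2L$. Assume $\|\psi_k\|\le2L+1$. Then $\|v_k\|\le\kappa(4L+1)$. For small $\tau$, induction on $j$ using (8) and the choice of $M$ shows that the input never saturates in the cycle, and that
$$w_{k,j}=D_k^j\psi_k+O(\tau).$$
The quantities $\bar a$, $F_k$ and $D_k$ change by $O(\tau)$ over a cycle. Hence
$$\psi_{k+1}=p(D_k)\psi_k+O(\tau).$$
It follows that $\|\psi_k\|\le2L\mu^k+O(\tau)$, which closes the induction on $k$ for small $\tau$.

Consequently $\chi$ satisfies (2) with an additive error that is $O(1)$ on the first step and $O(\mu^k+\tau)$ on cycle $k$. The integral of its norm over any interval of length $T$ is $O(\tau(1+T))$.

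Choose $\epsilon_1\in(0,r]$ with $\beta(\epsilon_1,0)+\epsilon_1\le\epsilon$, and then $T>0$ with $\beta(r,T)\le\epsilon_1/2$. For small $\tau$, Gronwall's inequality gives the following. If $\|\chi(jT)\|\le r$, then on $[jT,(j+1)T]$ the trajectory $\chi$ stays within $\epsilon_1/2$ of the nominal solution through $\chi(jT)$. In particular, $\|\chi\|<R$ on this interval and $\|\chi((j+1)T)\|\le\epsilon_1$.

Thus the maximal interval is $[0,\infty)$, and (4) holds on $[0,T]$. For $t\ge T$ we have $\|\chi\|\le\beta(\epsilon_1,0)+\epsilon_1/2$ and $\|\bar x\|\le\epsilon_1/2$, so (4) holds there too. ∎

For Theorem 2 we use Edmonds' description of the matroid polytope [20]. Let $(b_i)_{i\in J}$ be finitely many vectors. Suppose $\pi\in\mathbb R^J$ is nonnegative and $\sum_{i\in S}\pi_i\le\operatorname{rank}(b_i)_{i\in S}$ for all $S\subset J$. Then $\pi$ is a convex combination of indicator vectors of sets $S$ for which $(b_i)_{i\in S}$ is linearly independent.

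*Proof of Theorem 2(a).* Until the last step of the proof, let $D$ be constant and $\Delta=0$. Split $\xi$ into its stable part $\xi_-$ and the part $\xi_+$ belonging to the $n$ poles of the unit with $\operatorname{Re}s\ge0$. If $n=0$, take $u=0$.

*Step 1: Measurements.* On a step, adjoin the constant delivered input $w$ to the state of a unit. The extended system has no unobservable eigenvector with $\operatorname{Re}s\ge0$. Indeed, $w=0$ would contradict detectability, and $w\ne0$ would give a zero at $s=0$.

So $w$ and $\xi_+$ vanish on the unobservable subspace. As in multirate output sampling [21], each unit can therefore compute its share of $Du$ and of $\xi_+$ linearly from finitely many samples in that step.

*Step 2: Time sharing.* Choose real coordinates $i=1,\dots,n$ adapted to the groups $\{s,\bar s\}$ of poles, and let $\sigma_i$ be the corresponding real parts. Let $(A_\tau,B_\tau)$ be the sampled pair in these coordinates. By Assumption 3 it is controllable, and distinct groups have disjoint spectra. Also
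$$\|A_\tau^Ke_i\|\le cK^ne^{\tau\sigma_iK}.$$

If the unit has single input directions, let $J=\{i:\sigma_i>0\}$. Otherwise let $J=\emptyset$. For $i\in J$, the block of $B_\tau$ belonging to the group of $i$ is a cyclic vector of that group times a row $b_i^\top$.

Enlarging $S\subset J$ to whole groups does not change the rank of $(b_i)_{i\in S}$. Hence (6) gives $\sum_{i\in S}\sigma_i\le h\operatorname{rank}(b_i)_{i\in S}$. If $J\neq\emptyset$, Edmonds' theorem provides independent sets $S_l$ and weights $h_l\ge0$ with
$$\sigma_i=\sum_{l:\,i\in S_l}h_l\quad(i\in J),\qquad\sum_lh_l=h.$$

Assign one *round* to each $S_l$. For each $i\notin J$, add a round of weight $h_l=\sigma_i$. The total weight is $\bar h$.

Choose $\mathcal C'\in(\tau\bar h,\mathcal C)$. For a sufficiently small $\eta>0$ and all large $K$, the lengths
$$K_l=\lceil K(\tau h_l+\eta)/\mathcal C'\rceil$$
satisfy $1+n+\sum_lK_l\le K$. The controller has a period of $K$ steps.

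*Step 3: One period.* In the first step, apply $u=0$ and read $\xi_+(0)$.

Round $l$ has a target $g_l\in\mathbb R^m$, specified below. For a small $\epsilon>0$, it applies the inputs $\epsilon g_l,\epsilon Dg_l,\dots,\epsilon D^{K_l-1}g_l$. Each input after the first is the response read in the preceding step. By Lemma 1, linear combinations of these signals give vectors $v_l$ and $Dv_l$ with
$$g_l-Dv_l=p_{K_l}(D)g_l,\qquad\|g_l-Dv_l\|\le ce^{-\mathcal C'K_l}\|g_l\|. \tag{9}$$

After the rounds, apply $u=0$ until $n$ steps remain. In those steps, apply scalar combinations of the $v_l$. For any real polynomials $\phi_l$, the coefficients can be chosen so that
$$\xi_+(K\tau)=(A_\tau^K\otimes I)\xi_+(0)-\sum_l\big(\phi_l(A_\tau)B_\tau\otimes I\big)Dv_l+\text{(effect of the probes)}. \tag{10}$$
By the Chinese remainder theorem, $\phi_l(A_\tau)$ can be prescribed separately on each group.

Consider a group outside $J$, of dimension $n'$ and real part $\sigma$. For its $n'$ rounds, let $\phi_l(A_\tau)$ be $I,A_\tau,\dots,A_\tau^{n'-1}$ on this group and zero elsewhere. By controllability, there are targets, linear in $\xi_+(0)$, that would cancel this group in (10) if $Dv_l$ were equal to $g_l$. Their norms are at most $cK^ne^{\tau\sigma K}\|\xi_+(0)\|$. By (9), the remainder is at most $cK^ne^{-\eta K}\|\xi_+(0)\|$.

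For $i\in J$, write the term still to be cancelled as $A_\tau^Ke_i\otimes\alpha_iw_i$. Initially $\alpha_i=1$, and $w_i\in\mathbb R^N$ is the $i$th block of $\xi_+(0)$. In the round of $S_l$, let $g_l$ be the least-norm solution of
$$(b_i^\top\otimes I)g_l=w_i,\qquad i\in S_l,$$
and choose $\phi_l$ such that
$$\phi_l(A_\tau)B_\tau=\sum_{i\in S_l}\alpha_iA_\tau^Ke_ib_i^\top .$$
This is possible by cyclicity, because $S_l$ contains at most one index of each group. The terms still to be cancelled then keep their form, with the updates
$$\alpha_i\leftarrow e^{-\mathcal C'K_l}\alpha_i,\qquad w_i\leftarrow e^{\mathcal C'K_l}(b_i^\top\otimes I)(g_l-Dv_l),\qquad i\in S_l.$$

By (9), each round multiplies $\max_i\|w_i\|$ by at most a constant independent of $K$. The number of rounds is fixed, and at the end $\alpha_i\le e^{-(\tau\sigma_i+\eta)K}$. Altogether,
$$\|\xi_+(K\tau)\|\le\big(cK^ne^{-\eta K}+c_K\epsilon\big)\|\xi_+(0)\|,$$
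where $c_K$ is independent of $N$, $D$ and $\epsilon$.

Choose $K$, and then $\epsilon$, so that this factor is at most $1/4$ and the free response of $\xi_-$ also contracts by $1/4$. The inputs are bounded by a multiple of $\|\xi_+(0)\|$. Hence, for a small fixed $\omega>0$, the norm $\|\xi_+\|+\omega\|\xi_-\|$ contracts by $1/2$ per period.

*Step 4: Perturbations.* The controller is reset in each period, and all its coefficients have the form $P\otimes I_N$. It is therefore decentralized. Over one period, the gain of the linear loop from the initial state and an additive disturbance to $(\xi,u)$ is bounded independently of $N$ and $D$.

Now freeze $D$ at the start of a period. As long as $\|\xi\|\le r_1\le1$, the drift and $\Delta$ act as a disturbance of norm at most $c(\rho_0+r_1)(\|\xi\|+\|u\|)$. For small $\rho_0,r_1$, it follows that $\|\xi\|+\|u\|\le c\|\xi(0)\|$ over the period, and that the contraction factor is at most $3/4$. A sufficiently small $r_0$ keeps $\|\xi\|<r_1$ for all time. ∎

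*Proof of Theorem 3(a).* Let $\rho$ bound the drift rate, and use cycles of $n+2$ steps, with $n$ as above. In the first step, apply $u=0$ and read $\xi_+$. If $\xi_+=0$, keep $u=0$ forever.

In the second step, apply $\epsilon\|\xi_+\|e_i$, where $i$ runs cyclically through $1,\dots,m$. The jump of $a$ at the start of this step reveals the current $i$th column of $D$. Store it in a matrix $\hat D$. Once all columns have been read,
$$D(t)-\hat D=\int_0^t\dot D(s)P(s)\,ds,$$
where $P(s)$ projects onto the coordinates whose latest reading precedes $s$. Therefore
$$\|D(t)-\hat D\|\le\rho(m+1)(n+2)\tau .$$

In the remaining $n$ steps, apply zero during the first $m$ cycles. Afterwards, apply $\hat D^{-1}$ times the nominal deadbeat inputs for $\xi_+$. If $\rho m$ is small, each such cycle multiplies $\|\xi_+\|$ by at most $c(\epsilon+\rho m)$. This is at most $1/2$ for small $\epsilon$ and $c_1$. Then $\xi_+$ and $u$ decay exponentially, and so does $\xi_-$. ∎

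### C. Limitations of Arbitrary Controllers

The first lemma bounds what can be achieved with inputs built from earlier responses. The second shows that other inputs can be made useless.

**Lemma 2.** Let $\mathcal C<\infty$ and $n,Q\ge1$. There are $d$, a matrix $D_*\in\mathcal D_d$, and $E\in\mathbb R^{d\times n}$ with orthonormal columns, with the following property. If
$$\zeta_k\in\operatorname{im}E+\operatorname{span}\{D_*\zeta_j:j<k\},\qquad k=1,\dots,Q, \tag{11}$$
then, for all $\Phi\in\mathbb R^{n\times n}$ and $g_k\in\mathbb R^n$,
$$\Big\|E\Phi+\sum_{k=1}^QD_*\zeta_kg_k^\top\Big\|_F\ge\frac{\big(e^{-Q\mathcal C}|\det\Phi|\big)^{1/n}}{2(Q+1)}. \tag{12}$$
If $\mathcal D$ is regular, $D_*$ can be a direct sum of $n(Q+1)$ matrices $\Lambda(\lambda)$ with $\lambda\in\Omega$. ◇

*Proof.* Since $\mathcal C<\infty$, the set $\Omega$ is infinite. Choose $\lambda_0,\dots,\lambda_Q\in\Omega$ maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials have modulus at most one on $\Omega$. Hence $\|p\|_\Omega\le\sum_j|p(\lambda_j)|$ whenever $\deg p\le Q$.

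Choose $D_j\in\mathcal D$ and complex unit vectors $\mathsf v_j$ with $(D_j-\lambda_jI)\mathsf v_j$ sufficiently small. Since $\|D_j\|\le\kappa$ and the polynomials of degree at most $Q$ form a finite-dimensional space, we can arrange that all of them satisfy
$$\|p(D_j)\mathsf v_j\|\ge|p(\lambda_j)|-\frac{\|p\|_\Omega}{2(Q+1)}.$$
Let $D'=\bigoplus_j(D_j\oplus D_j)$. Let $e$ be the stack of the vectors $[\operatorname{Re}\mathsf v_j;\operatorname{Im}\mathsf v_j]$, divided by $\sqrt{Q+1}$. For real $p$ of degree at most $Q$,
$$\|p(D')e\|\ge\frac1{Q+1}\sum_j\|p(D_j)\mathsf v_j\|\ge\frac{\|p\|_\Omega}{2(Q+1)}. \tag{13}$$
In the regular case, the blocks $\Lambda(\lambda_j)$ with real unit vectors give (13) directly. Set $D_*=I_n\otimes D'$ and $E=I_n\otimes e$.

By (11), the matrix $Z=[\zeta_1\ \cdots\ \zeta_Q]$ satisfies $Z=E\mathsf H+D_*Z\mathsf L$, with $\mathsf L$ strictly upper triangular. Thus $Z=\sum_iD_*^iE\mathsf H\mathsf L^i$. Let $\mathsf G$ have rows $g_k^\top$, and put
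$$P(\lambda)=\Phi+\lambda\mathsf H(I-\lambda\mathsf L)^{-1}\mathsf G.$$
This is a real polynomial matrix of degree at most $Q$. The matrix in (12) has blocks $P_{ij}(D')e$. By (13), its norm is at least
$$\frac{\max_\Omega\|P(\lambda)\|_F}{2(Q+1)}\ge\frac{\|\det P\|_\Omega^{1/n}}{2(Q+1)}.$$

We may assume that $\Phi$ is invertible. Since $\det(I-\lambda\mathsf L)=1$,
$$\det P(\lambda)=\det\Phi\cdot\det\big(I_Q-\lambda\mathsf L+\lambda\mathsf G\Phi^{-1}\mathsf H\big).$$
So $\det P$ also has degree at most $Q$, and (3) completes the proof. ∎

For an isometry $V:\mathbb R^d\to\mathbb R^N$, define
$$D_V=I+V(D_*-I)V^\top .$$
This matrix is orthogonally similar to $D_*\oplus I$, so it belongs to $\mathcal D_N$. It satisfies $V^\top D_V=D_*V^\top$. The next lemma is a form of the resisting-oracle argument of [15].

**Lemma 3.** Let $\mathcal K_0\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^N$ be subspaces, with $N\ge d+Q+\dim\mathcal W$. Suppose that each isometry $V:\mathbb R^d\to\mathcal W^\perp$ generates vectors $u_1,\dots,u_Q\in\mathbb R^N$, and that $u_k$ depends on $V$ only through $V|_{\mathcal K_0}$ and $D_Vu_j$, $j<k$. Then, for some such $V$, the vectors $\zeta_k=V^\top u_k$ satisfy
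$$\zeta_k\in\mathcal K_k:=\mathcal K_0+\operatorname{span}\{D_*\zeta_j:j<k\},\qquad k=1,\dots,Q.\quad\diamond$$

*Proof.* Suppose $V$ has the property for all indices $j<k$. Let $V'$ agree with $V$ on $\mathcal K_k$, and let it map $\mathcal K_k^\perp$ isometrically into the orthogonal complement of
$$V\mathcal K_k+\mathcal W+\operatorname{span}\{u_1,\dots,u_k\}.$$
The bound on $N$ permits this.

For $j<k$, both $\zeta_j$ and $D_*\zeta_j$ lie in $\mathcal K_k$. Hence $V'^\top u_j=\zeta_j$ and $D_{V'}u_j=D_Vu_j$. So $V'$ generates the same $u_1,\dots,u_k$, and by construction $V'^\top u_k\in\mathcal K_k$. Induction on $k$ finishes the proof. ∎

*Proof of Theorem 1(b).* Choose $\tau>0$ with $2\kappa M(e^\tau-1)\le\delta$, and then $Q$ with $re^{Q\tau}>2(Q+1)\kappa M$. Take $D_*,E$ from Lemma 2 with $n=1$, and let $m\ge d+Q$.

Set $D=D_V$ and $x(0)=rVE$. On $[k\tau,(k+1)\tau)$, feed the controller the constant signal $x_k=x(k\tau)$. Then
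$$x_k=e^\tau x_{k-1}+D_Vu_k,\qquad u_k=\int_0^\tau e^{\tau-s}u((k-1)\tau+s)\,ds,$$
and $u_k$ is a function of $x_0,\dots,x_{k-1}$. Choose $V$ by Lemma 3, with $\mathcal K_0=\operatorname{im}E$ and $\mathcal W=\{0\}$. Applying (12) to $V^\top x_Q$ gives
$$\|x_Q\|\ge\frac{re^{Q\tau}}{2(Q+1)}>\kappa M.$$

As long as $\|x_k\|\le\kappa M$, the measurement error on the following step is at most $2\kappa M(e^\tau-1)\le\delta$. At the first $k$ with $\|x_k\|>\kappa M$, switch to exact measurements. From then on $\frac d{dt}\|x\|\ge\|x\|-\kappa M$, so $x$ diverges. ∎

For the remaining proofs, take $W$ attaining (6). Let $n$ now be its number of rows, and let $m_2=\operatorname{rank}W\mathsf B$. After an orthogonal change of the unit's input coordinates, which preserves $\mathcal D$, we have $W\mathsf B=[B_W\ \ 0]$, where $B_W$ has $m_2$ columns. The pair $(\mathsf A_W,B_W)$ is controllable.

Write vectors of $\mathbb R^m$ as $u=[u^1;\dots;u^{m_1}]$ with $u^b\in\mathbb R^N$. Arrange $(W\otimes I)\xi$ as an $N\times n$ matrix $X$. Up to the term caused by $\Delta$,
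$$\dot X=X\mathsf A_W^\top+\sum_{b\le m_2}(D(t)u)^b(B_We_b)^\top. \tag{14}$$
Put $\vartheta=m_2(\tau h-\mathcal C)/n>0$. Below, $c$ is also independent of $K$.

*Proof of Theorem 2(b).* Fix $K$, apply Lemma 2 with $Q=m_2K$, and let $N\ge d+Q$. Suppose a controller achieves the overshoot $\Gamma$. Take
$$D=(I_{m_2}\otimes D_V)\oplus I,\qquad X(0)=\epsilon VE,$$
where $\epsilon$ is small and $\xi(0)$ is the least-norm state with this $X(0)$.

The trajectory depends on $V$ only through $VE$ and the responses $D_Vu^b$, $b\le m_2$. List the vectors $u^b$ of the first $K$ steps in time order. Lemma 3, with $\mathcal K_0=\operatorname{im}E$, gives a $V$ for which (11) holds.

By hypothesis, $\|\xi\|\le c\Gamma\epsilon$. Integrate $B^\top\dot x$ over a step. Since $u$ is constant and $\bar G(0,0)$ is invertible, this gives $\|u\|\le c\Gamma\epsilon$ for small $\epsilon$. Hence $\Delta=O(\epsilon^2)$, uniformly in $V$. By (14),
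$$V^\top X(K\tau)=\epsilon Ee^{K\tau\mathsf A_W^\top}+\sum_{k=1}^QD_*\zeta_kg_k^\top+O(\epsilon^2)$$
for some vectors $g_k$. We have $\det e^{K\tau\mathsf A_W}=e^{K\tau m_2h}$. Apply (12) and let $\epsilon\to0$ to obtain
$$\Gamma\ge cK^{-1}e^{\vartheta K}.$$

Since $K$ is arbitrary, $\Gamma_N\to\infty$. In the regular case $d+Q\le cK$, so $K$ can be taken proportional to $N$. ∎

To turn this transient into instability, we repeatedly grow a new copy of $D_*$ in directions that the controller is not using.

*Proof of Theorem 3(b).* Fix a controller and a large $K$. Let $u_k$ now denote the input on step $k$.

*Step 1: Preparation.* Apply Lemma 2 with $Q=n+m_2K$, so that $d=O(K)$. By regularity, there is a path $D_*(s)$, $0\le s\le1$, in $\mathcal D_d$ from $I$ to $D_*$ whose Lipschitz constant is independent of $K$. Write
$$\mathbf V=[I_{m_2};0]\otimes V,\qquad \mathbf D_*(s)=I_{m_2}\otimes D_*(s),\qquad \mathbf D_*=\mathbf D_*(1).$$

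By controllability, there are indices $b_i\le m_2$ and disjoint closed intervals $T_i\subset(0,\tau)$ of positive length, $i=1,\dots,n$, with the following property. For $\mathsf b_i(s)=e^{(\tau-s)\mathsf A_W}B_We_{b_i}$, the determinant $\det[\mathsf b_1(s_1)\ \cdots\ \mathsf b_n(s_n)]$ does not vanish on $T_1\times\dots\times T_n$. It therefore has constant sign there.

Fix a Lipschitz function $\theta_0$ that is positive in the interiors of the $T_i$ and zero elsewhere. Put $\theta=\theta_0/K$ and $\eta_i=e_{b_i}\otimes Ee_i$.

*Step 2: One insertion.* Starting from $D\equiv I$, we modify the gain by insertions at steps that are at least $K+1$ apart. Let $D^o(\cdot)$ be the gain constructed so far, and let $k$ be a step with $u_k\ne0$ on the resulting trajectory.

Let $\mathcal W$ be spanned by the images of the isometries of the two preceding insertions, the columns of $X(k\tau)$, and the blocks of $u_{k-K},\dots,u_k$. Anything with a negative time index is omitted. Then $\dim\mathcal W=O(K)$. For an isometry $V$ into $\mathcal W^\perp$, define
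$$\tilde D(t)=D^o(t)+\mathbf V\big(\mathbf D_*(\omega(t))-I\big)\mathbf V^\top .$$
The function $\omega$ rises linearly from $0$ to $1$ over the $K$ steps before step $k$. It equals $1$ on steps $k,\dots,k+K$, returns linearly to $0$ over the next $K$ steps, and is zero otherwise.

Let $f=D^o(k\tau)u_k/\|D^o(k\tau)u_k\|$. At time $k\tau+s$ with $s\in T_i$, set $D=\mathsf R^\top\tilde D\mathsf R$, where $\mathsf R$ is the plane rotation through $\theta(s)$ from $f$ towards $\mathbf V\eta_i$. At all other times, set $D=\tilde D$.

On the support of $\omega$, only the two preceding insertions can be present, and their rotations are over. Hence $D^o\mathbf V=\mathbf V$ and $\mathbf V^\top D^o=\mathbf V^\top$ there. In particular $\mathbf V^\top f=0$, so the rotation is well defined.

The new gain is orthogonally similar to a direct sum of members of $\mathcal D$, so it lies in $\mathcal D_m$. At any time at most three insertions and one rotation are present, so its drift rate is $O(1/K)$. The trajectory up to time $k\tau$ is unchanged, because $\mathbf V^\top u_j=0$ for $k-K\le j\le k$.

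*Step 3: Its effect.* For $s\in T_i$, put $u'=u_k+(\cos\theta-1)(f^\top u_k)f$. Then
$$\tilde D\mathsf Ru_k=D^ou'+\sin\theta\,(f^\top u_k)\mathbf V\mathbf D_*\eta_i,\qquad \mathsf R\mathbf V=\mathbf V+\big((\cos\theta-1)\mathbf V\eta_i-\sin\theta\,f\big)\eta_i^\top .$$
Multiplying these gives
$$\mathbf V^\top Du_k=\sin\theta\,\big((f^\top u_k)\mathbf D_*\eta_i-\alpha\eta_i\big),\qquad\alpha=f^\top D^o(t)u_k+O(\theta^2)\|u_k\|.$$
For large $K$, we have $\alpha\ge\|u_k\|/(2\kappa)$. Since $V^\top X(k\tau)=0$, equation (14) yields
$$V^\top X((k+1)\tau)=E\Phi+\sum_{i=1}^nD_*Ee_ig_i^\top$$
for some vectors $g_i$, where the $i$th row of $\Phi$ is $-\int_{T_i}\alpha\sin\theta\,\mathsf b_i^\top ds$. By multilinearity and the choice of the $T_i$,
$$|\det\Phi|\ge(c\|u_k\|/K)^n .$$

The response in step $k$ depends on $V$ only through its restriction to $\mathcal K_0=\operatorname{im}E+\operatorname{im}D_*E$. In the next $K$ steps, the response depends on $V$ only through the vectors $D_Vu^b$, $b\le m_2$, and $\mathbf V^\top D=\mathbf D_*\mathbf V^\top$.

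If $N$ is at least a fixed multiple of $K$, we can choose $V$ by Lemma 3 for these $m_2K$ vectors. The sequence $Ee_1,\dots,Ee_n$, followed by the vectors $V^\top u^b$, then satisfies (11). Therefore (12) gives
$$\|X((k+K+1)\tau)\|_F\ge cK^{-2}e^{\vartheta K}\|u_k\|. \tag{15}$$

*Step 4: Iteration.* Since $-\mathsf A_W$ is Hurwitz, integrating (14) backwards shows that every bounded solution satisfies
$$\|X(t_0)\|_F\le c_0\sup_{t\ge t_0}\|u(t)\|, \tag{16}$$
where $c_0>0$ is independent of $N$, $K$ and the gain. Take $K$ so large that the factor in (15) exceeds $2c_0$.

Start with $X(0)\ne0$ and $D\equiv I$. If $u\equiv0$, then $X$ is unbounded. Otherwise, insert at the first step $k_1$ with a nonzero input.

After the insertion at $k_j$, look for a step $k\ge k_j+K+1$ with $\|u_k\|\ge2\|u_{k_j}\|$. If there is none, (15) and (16) show that $X$ is unbounded. If there is one, insert at the first such step and call it $k_{j+1}$. This leaves the trajectory up to $(k_j+K+1)\tau$ unchanged.

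If the process never stops, each bounded time interval is modified only finitely often, so a limiting gain exists. Along its trajectory,
$$\|X((k_j+K+1)\tau)\|_F\ge2^jc_0\|u_{k_1}\|\to\infty .$$
Taking $K$ proportional to $N$ makes the drift rate at most $c_2/N$. ∎

## IV. Example

The following classes satisfy Assumption 1 and are regular. Their capacities follow from the standard Green functions of a disk and an interval, and from the logarithmic capacity of a circular arc [18].

| Class $\mathcal D$ | Spectrum $\Omega$ | Capacity $\mathcal C$ |
|---|---|---|
| $\Vert I-D\Vert\le\mu<1$ | disk of radius $\mu$ about $1$ | $\log(1/\mu)$ |
| symmetric, $aI\le D\le bI$, with $0<a<1<b$ | $[a,b]$ | $\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$ |
| rotations with all angles at most $\theta\le\pi$ | arc of the unit circle | $-\log\sin(\theta/2)$ |
| $\Vert D\Vert,\Vert D^{-1}\Vert\le\kappa$ and $\det D>0$ | annulus | $0$ |

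For the first class, which is that of [1], the threshold of Theorem 2 reads $\mu=e^{-\tau h}$. For single-input units this is the quadratic sector bound of [9], [10]. Theorem 2(b) adds that learning a constant gain cannot move this threshold without an overshoot exponential in $N$.

The third class describes actuator misalignment. The norm condition of [1] requires $\theta<\pi/3$, whereas Theorem 1 applies for every $\theta<\pi$. At $\theta=\pi$ the capacity vanishes, although every gain in the class is perfectly conditioned.

Consider now $N$ inverted pendula,
$$\ddot y_i=\sin y_i+(D(t)u)_i .$$
Assumption 3 holds for every $\tau$, and $h=\bar h=1$. Suppose $D$ is a rotation with angles at most $\pi/5$. The critical period is then $-\log\sin(\pi/10)\approx1.17$. If only the resulting norm bound $\mu=2\sin(\pi/10)$ is known, the critical period falls to about $0.48$.

With a common bound on the drift rate, these fleets also satisfy Assumption 2 for $\bar a=-y-2\dot y$. One can run (7) with a short period until the state has entered the ball of radius $r_0$, and then switch to the controller of Theorem 2(a). The switching time can be fixed independently of $N$. For drift rates up to $\rho_0$, this gives semi-global convergence to the origin with any long-run update period below the critical one.

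Finally, consider a two-input unit whose unstable poles are $2$, $3$ and $4$. If their input directions are pairwise independent, (6) gives $h=9/2$. If the last two directions are parallel and the first is independent of them, then $h=7$. The critical period thus depends on the input directions as well as on the poles.

## V. Conclusions

When guarantees must be uniform in the number of inputs, a gain class satisfying Assumption 1 is summarized by its capacity. Positive capacity is necessary and sufficient for uniform recovery of the nominal response over the families of Assumption 2. For fleets satisfying Assumption 3 with single input directions, the capacity also determines the critical update period $\mathcal C/h$. Beyond that period, deterministic adaptation cannot replace a better nominal gain at a cost bounded in the fleet size.

Three cases are not settled here: the equality $\tau h=\mathcal C$, the gap between $h$ and $\bar h$ for units without single input directions, and randomized controllers that are allowed a probability of failure.
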